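\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\ui}{^{(i)}}
\newcommand{\uz}{^{(0)}}
\newcommand{\bth}{\bar\theta}
\newcommand{\fedsarsa}{\textsf{FedSARSA}}
\DeclareMathOperator{\sd}{sd}

\title{A Short Finite-Time Analysis of Heterogeneous Federated SARSA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated SARSA lets agents in different environments learn one policy while each of them acts on its own current estimate. Zhang, Wang, Mitra, and Anderson (2024) gave a one-step bound on its mean squared error, which yields a linear speedup in the number of agents. Their proof splits the error into seven terms and uses ten lemmas. We give a self-contained proof from one probabilistic lemma and an elementary bound on the iterates. Every agent is compared with the same Markov chain, the one induced by the target policy. A single telescoping sum then controls both the mean and the variance of the averaged update. The assumptions and the contraction factor are unchanged, the step-size conditions are weaker, and after one mixing time the fourth-order term of the original bound disappears. Before that time we carry an explicit transient term, and we show that some such term is necessary.
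\end{abstract}

\section{Introduction}

In federated reinforcement learning (FRL), several agents collect data separately and average their parameters from time to time. The hope is that $N$ agents learn $N$ times faster than one. \citet{zhang2024} studied this question for \fedsarsa, an on-policy method with linear function approximation, run in environments whose rewards and dynamics differ. Their main result (Theorem~2 there) states that the average parameter $\bth_t$ obeys
\begin{equation}\label{eq:goal}
\EE\|\bth_{t+1}-\theta_*\|^2\le(1-\alpha_tw)\EE\|\bth_t-\theta_*\|^2+\alpha_tC_1\Lambda^2+\alpha_t^2\frac{C_2}{N}+\alpha_t^3C_3+\alpha_t^4C_4 .
\end{equation}
Here $\alpha_t$ is the step-size, $w$ is a contraction constant, $\Lambda$ measures heterogeneity, and $\theta_*$ lies within $\Lambda/w$ of every agent's optimal parameter. The speedup comes from the factor $1/N$ in the second-order term.

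A proof of \eqref{eq:goal} has to deal with three obstacles.
\begin{itemize}
\item \emph{Changing policies.} Each update alters the policy that generates the next sample, so no agent follows a fixed Markov chain.
\item \emph{Dependent trajectories.} After an aggregation, the policy of each agent depends on the data of all the others. The factor $1/N$ therefore cannot come from independence of the trajectories.
\item \emph{Correlation between parameter and noise.} The parameter and the next update share recent randomness. Their covariance enters at order $\alpha_t^2$, so it too must carry the factor $1/N$.
\end{itemize}
The original proof treats descent, heterogeneity, client drift, policy change, mixing, backtracking, and variance separately. It takes ten lemmas, five auxiliary corollaries, and an external perturbation theorem for Markov chains. This leads to the question
\begin{quote}
\textit{Can one estimate account for all of these effects, with no loss in the final bound?}
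\end{quote}

\begin{table}[ht]
\centering\small
\caption{Finite-time analyses closest to ours. Only the third and last rows concern the algorithm in \eqref{eq:goal}.}
\label{tb:comp}
\begin{tabular}{llll}
\toprule
Work & Federated & Policy update & Main device\\
\midrule
\citet{zou2019} & no & every step & auxiliary trajectory\\
\citet{mitra2024} & no & none & conditioning and induction\\
\citet{zhang2024} & yes & every step & auxiliary trajectories, seven error terms\\
\citet{zhu2025} & yes & none & drift correction, independent chains\\
\citet{mangold2025} & yes & once per round & multi-step error expansion\\
\textbf{This paper} & yes & every step & one telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

We show that it can. Table~\ref{tb:comp} places the argument among earlier ones, and our contributions are as follows.
\begin{itemize}
\item \emph{One lemma for the sampling process.} Lemma~\ref{lem:key} bounds the conditional mean and variance of the averaged update. It needs no auxiliary trajectory, no regularity of stationary distributions in the policy, and no outside result. The perturbation bound on the optimal parameters (Theorem~\ref{thm:fix}) is its special case with step-size zero.
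\item \emph{A short proof of the one-step bound.} Since projection does not increase variance, the lemma also controls the covariance between parameter and noise. Expanding one square then gives \eqref{eq:goal} (Theorem~\ref{thm:main}).
\item \emph{Smaller remainders.} After a mixing time $\tau$ we may take $C_4=0$, and $C_3$ is quadratic in $\tau$ instead of quartic. Both finite-time bounds of \citet{zhang2024} follow, now both for the last iterate (Corollaries~\ref{cor:con} and~\ref{cor:dec}).
\end{itemize}

\section{Related Work}

\paragraph{Federated reinforcement learning.}
Linear speedup under Markovian sampling with fixed behavior policies was proved by \citet{khodadadian2022}, and for heterogeneous policy evaluation by \citet{wang2023}. \citet{zhu2025} removed the heterogeneity bias with a corrected algorithm, assuming independent time-homogeneous chains. The model, the algorithm, and the statements we reprove are due to \citet{zhang2024}, whose proof of \eqref{eq:goal} is the only one we know of. The closest later work is that of \citet{mangold2025}. They obtain a linear speedup and convergence to the root of the averaged fixed-point equation, for a variant in which all agents hold a common policy fixed between aggregations. Their analysis expands the error over a whole round, and their smallness condition on the policy map involves the number of actions. It does not give \eqref{eq:goal} for policies that change at each local step.

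\paragraph{SARSA and Markovian noise.}
The negative definiteness behind the contraction goes back to \citet{tsitsiklis1997}. \citet{melo2008} and \citet{zou2019} used it to absorb the effect of a Lipschitz policy map, as we do. Conditioning one mixing time into the past is taken from \citet{bhandari2018} and \citet{srikant2019}; see \citet{mitra2024} for a short single-agent version.

The telescoping sum is also a classical device. In expectation it is the identity behind the perturbation bounds of \citet{mitrophanov2005}, from which the constant $\sigma$ below originates. Along a trajectory it is a finite-horizon form of the Poisson equation method \citep{benveniste1990}, recently applied to reinforcement learning by \citet{nanda2025} and \citet{liu2026}, among others. Decomposition into conditionally independent one-step errors is standard for interacting particle systems \citep{delmoral2004}. What we add is the way these tools are combined. We telescope against the target chain alone, so that no Poisson solution has to be tracked as the policy moves, and we pass the resulting variance bound through the projected recursion.

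\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\|\nu\|_\tv$ for the total mass of $|\nu|$. Thus $\|\int h\,d\nu\|\le\|\nu\|_\tv\sup\|h\|$.

\subsection{Markov Decision Processes and Heterogeneity}

Agent $i\in[N]$ acts in a Markov decision process (MDP) $\M\ui=(\mathcal S,\mathcal A,r\ui,P\ui,\gamma)$, with rewards in $[0,R]$ and discount factor $\gamma\in(0,1)$. The spaces $\mathcal S$ and $\mathcal A$ may be continuous, and $x=(s,a)$ denotes a state-action pair. Heterogeneity is measured by
\[
\epsilon_p=\max_{i,j}\sup_x\|P\ui(x,\cdot)-P^{(j)}(x,\cdot)\|_\tv,\qquad
\epsilon_r=\frac1R\max_{i,j}\sup_x|r\ui(x)-r^{(j)}(x)|.
\]
Each parameter $\theta\in\mathbb R^d$ determines a policy $\pi_\theta$, and hence a kernel on state-action pairs,
\[
Q\ui_\theta(x,ds'\,da')=P\ui(x,ds')\,\pi_\theta(da'|s').
\]

\begin{assumption}[Uniform ergodicity]\label{as:mix}
There are $m\ge1$ and $\rho\in(0,1)$ with the following property. Under each $\pi_\theta$, the state chain of $\M\ui$ has an invariant law $\eta\ui_\theta$, and its law after $n$ steps from any state is within $m\rho^n$ of $\eta\ui_\theta$ in $\|\cdot\|_\tv$.
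\end{assumption}

With $\hat n=\lceil\log_\rho m^{-1}\rceil$, the mixing constant of \citet{zhang2024} is
\begin{equation}\label{eq:sigma}
\sigma=2+\hat n+\frac{m\rho^{\hat n}}{1-\rho}=\sum_{n\ge0}\min\{1,m\rho^{n-2}\}.
\end{equation}

\subsection{Linear Function Approximation and Optimal Parameters}

Action values are approximated by $\phi(x)^T\theta$, where $\|\phi(x)\|\le1$. The semi-gradient of agent $i$ is
\[
g\ui(\theta;x,x')=\phi(x)\bigl(r\ui(x)+\gamma\phi(x')^T\theta-\phi(x)^T\theta\bigr).
\]
It is affine and $2$-Lipschitz in $\theta$, and its norm is at most $R+(1+\gamma)\|\theta\|$. Let $\varphi\ui_\theta$ be the stationary law of two consecutive pairs $(x,x')$ under $Q\ui_\theta$. The optimal parameter $\theta\ui_*$ solves the projected Bellman equation $\int g\ui(\theta;\cdot)\,d\varphi\ui_\theta=0$. Consequently, for every $\theta$,
\begin{equation}\label{eq:A}
\int g\ui(\theta;\cdot)\,d\varphi\ui_{\theta\ui_*}=A\ui(\theta-\theta\ui_*),\qquad
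A\ui=\int\phi(x)\bigl(\gamma\phi(x')-\phi(x)\bigr)^T d\varphi\ui_{\theta\ui_*}.
\end{equation}
The next assumption collects standing conventions of \citet[Section 5.1, Appendices F and I.2]{zhang2024}. In it, $\bar G$ is the projection radius of the algorithm.

\begin{assumption}[Optimal parameters]\label{as:fix}
Each $\theta\ui_*$ exists and has norm at most $\bar G$. There is $w>0$ such that $z^TA\ui z\le-2w\|z\|^2$ for all $i$ and $z$.
\end{assumption}
Since $\|A\ui\|\le2$, we have $w\le1$.

\section{Algorithm}

We recall \fedsarsa. The agents start from arbitrary pairs $x\ui_0$ and a common parameter $\bth_0$ with $\|\bth_0\|\le\bar G$. They communicate every $K$ steps. The step-sizes are positive and non-increasing, with
\begin{equation}\label{eq:step}
4K\alpha_0\le1 .
\end{equation}

\paragraph{Local update.}
Let $\F_t$ be generated by all pairs $x\ui_k$ with $k\le t$. Given $\F_t$, the agents independently draw $x\ui_{t+1}\sim Q\ui_{\theta\ui_t}(x\ui_t,\cdot)$ and set
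\[
\theta\ui_{t+1}=\theta\ui_t+\alpha_tg\ui_t,\qquad g\ui_t=g\ui(\theta\ui_t;x\ui_t,x\ui_{t+1}).
\]

\paragraph{Policy improvement.}
Fix any $G\ge2\bar G+R/2$, and put
\[
H=R+(1+\gamma)G,\qquad\Lambda=R\epsilon_r+H\sigma\epsilon_p .
\]
The value of $G$ in \citet{zhang2024} is at least $4\bar G+2R$. With that value, $H$, $\Lambda$, and the following assumption are exactly theirs.

\begin{assumption}[Lipschitz policies]\label{as:lip}
For all $s,\theta,\theta'$ we have $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_\tv\le L\|\theta-\theta'\|$, where $LH\sigma\le w$.
\end{assumption}

\paragraph{Server side aggregation.}
When $K$ divides $t+1$, the server averages the updated parameters, projects the average onto the ball $\{\|\theta\|\le\bar G\}$, and assigns the result to every $\theta\ui_{t+1}$. The averages $\bth_t=\frac1N\sum_i\theta\ui_t$ and $g_t=\frac1N\sum_ig\ui_t$ therefore satisfy
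\begin{equation}\label{eq:rec}
\bth_{t+1}=\Pi_t(\bth_t+\alpha_tg_t),
\end{equation}
where $\Pi_t$ is either the projection or the identity. In both cases $\Pi_t$ is $1$-Lipschitz and fixes each point of the ball. All parameters at time $t$ are $\F_t$-measurable.

\section{Analysis}

Assumptions~\ref{as:mix}--\ref{as:lip} and \eqref{eq:step} are in force throughout. We first fix the target parameter, then state the one-step bound and its consequences.

\subsection{Near Optimality of the Target}

Choose a \emph{reference MDP} $\M\uz$ and let $\theta_*=\theta\uz_*$. It may be the MDP of any one agent. It may also be the central MDP, with averaged rewards and kernels, if as in \citet{zhang2024} the assumptions are taken to cover that MDP too. In either case, for all $i$ and $x$,
\begin{equation}\label{eq:close}
\|P\ui(x,\cdot)-P\uz(x,\cdot)\|_\tv\le\epsilon_p,\qquad|r\ui(x)-r\uz(x)|\le R\epsilon_r .
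\end{equation}
Both theorems hold for each of these choices.

\begin{theorem}[Perturbation of the optimal parameters]\label{thm:fix}
For every $i\in[N]$, we have $\|\theta\ui_*-\theta_*\|\le\Lambda/w$.
\end{theorem}

\subsection{Finite-Time Error and Linear Speedup}

\begin{theorem}[One-step progress]\label{thm:main}
Let $t\ge0$, and let $\tau\ge1$ be an integer with $m\rho^{\tau-1}\le\alpha_t$. Let $k_0$ be the largest multiple of $K$ not exceeding $\max\{t-\tau,0\}$, and put $C_\alpha=\alpha_{k_0}/\alpha_t$. Then
\begin{equation}\label{eq:main}
\EE\|\bth_{t+1}-\theta_*\|^2\le(1-\alpha_tw)\EE\|\bth_t-\theta_*\|^2+\alpha_tC_1\Lambda^2+\alpha_t^2\frac{C_2}{N}+\alpha_t^3C_3+\alpha_tC_0\rho^{2t}\mathbf 1_{\{t<\tau\}},
\end{equation}
where
\[
C_1=\frac{18}{w},\qquad C_2=16C_\alpha H^2\tau,\qquad C_3=\frac{768\,C_\alpha^2H^2(\tau+K)^2}{w},\qquad C_0=\frac{72H^2m^2}{w\rho^2}.
\]
In particular, \eqref{eq:goal} holds for $t\ge\tau$ with $C_4=0$, and for all $t\ge0$ with $C_4=C_0\sup_k\rho^{2k}\alpha_k^{-3}$.
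\end{theorem}

The supremum is finite whenever the step-sizes decay at most polynomially, which covers every schedule admitted by \citet{zhang2024}. As in their theorem, the constants involve the mixing time $\tau=O(\log\alpha_t^{-1})$ and the step-size ratio $C_\alpha$. Taking $\M\uz=\M\ui$ gives bounds on the distance to the optimal parameter of agent $i$ directly.

\begin{corollary}[Constant step-size]\label{cor:con}
Let $\alpha_t\equiv\alpha\le1/(4K)$ and $m\rho^{\tau-1}\le\alpha$. For all $i\in[N]$ and $T\ge0$,
\[
\EE\|\bth_T-\theta\ui_*\|^2\le2e^{-\alpha wT}\|\bth_0-\theta\ui_*\|^2+\frac1w\Bigl(C_1\Lambda^2+\alpha\frac{C_2}{N}+2\alpha^2C_3\Bigr).
\]
\end{corollary}

\begin{corollary}[Decaying step-size]\label{cor:dec}
Let $\alpha_t=4/(w(1+t+a))$, with $a>0$ such that \eqref{eq:step} holds. Let $T\ge1$ and $m\rho^{\tau-1}\le\alpha_T$. For all $i\in[N]$, with an absolute implied constant,
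\[
\EE\|\bth_T-\theta\ui_*\|^2=O\left(\frac{H^2}{T^2}\Bigl(a^2+\frac{(\tau+K)^2}{w^4}\Bigr)+\frac{H^2\tau}{w^2NT}+\frac{\Lambda^2}{w^2}\right).
\]
\end{corollary}

\paragraph{Comparison of constants.}
\citet[Appendix L]{zhang2024} obtain $C_1=O(w^{-1})$, $C_2=O(H^2(\tau+K))$, $C_3=O(H^2(w^{-1}(\tau^2+K^2)+w\tau^4))$, and a $C_4$ of degree five in $\tau$. Our $C_1,C_2,C_3$ are no larger, up to absolute factors. Their proof also needs $\alpha_{k_0}(\tau+K)$ to be a small multiple of $w$, while ours needs only \eqref{eq:step}. For their choice $a=O(K/w^2)$, Corollary~\ref{cor:dec} is their decaying step-size bound, with $\tau^2$ in place of $\tau^5$ and the last iterate in place of a weighted average.

\paragraph{The first mixing time.}
The original theorem is stated for every $t$, but its proof conditions on time $t-\tau$ and so does not cover the first mixing time. There the samples may still be far from stationary. In fact \eqref{eq:goal} can fail at any prescribed $t$ if $C_2,C_3,C_4$ are polynomial in $\log\alpha_t^{-1}$ (Appendix~\ref{app:ex}). A statement for all $t$ must therefore have a transient term or a larger constant, and Theorem~\ref{thm:main} provides both forms. Neither affects the corollaries.

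\subsection{Proof Sketch: Mean and Variance}

We condition on time $t-\tau$ and forecast a later semi-gradient as though the agent would follow $\pi_{\theta_*}$ in $\M\uz$. Each observed transition revises this forecast, and the revisions add up to the forecast error.

\emph{Mean.} A revision has nonzero mean only because the agent's kernel differs from the reference kernel, by at most $\epsilon_p+L\|\theta-\theta_*\|$. The reference chain forgets this discrepancy geometrically, so the total bias is at most $H\sigma(\epsilon_p+L\|\theta-\theta_*\|)$. The first part is contained in $\Lambda$. The second uses up half of the contraction $2w$.

\emph{Variance.} The centered revisions are orthogonal across times and across agents, which gives the factor $1/N$. This requires independence only for a single step given the whole past. The original variance lemma treats the agents' observations as independent given time $t-\tau$, which need not hold if an aggregation occurs in between.

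\emph{Covariance.} By \eqref{eq:rec}, each step raises the conditional standard deviation of $\bth_k$ by at most $\alpha_k$ times that of $g_k$. Hence $\bth_t$ and $g_t$ each contribute a factor $1/\sqrt N$ to the leading term of their covariance.

\section{Conclusion}

The one-step bound for \fedsarsa\ follows from the conditional mean and variance of the averaged update, and one comparison with the target chain supplies both. The argument uses the mixing of that chain only. It keeps the projection and the smallness condition on $L$ from the original setting.

\appendix

\section{Organization and Notation}

Appendix~\ref{app:lem} contains the two lemmas. Appendices~\ref{app:fix}--\ref{app:cor} deduce the theorems and corollaries, and Appendix~\ref{app:ex} gives the example for the first mixing time.

We abbreviate $A=A\uz$, $Q=Q\uz_{\theta_*}$, and $\EE_k=\EE[\,\cdot\,|\F_k]$. For a random vector $Z$, let
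\[
\sd_\ell(Z)=\bigl(\EE_\ell\|Z-\EE_\ell Z\|^2\bigr)^{1/2}.
\]
This quantity is subadditive in $Z$, and $\sd_\ell(Z)^2\le\EE_\ell\|Z-Y\|^2$ for every $\F_\ell$-measurable $Y$.

\section{Key Lemmas}\label{app:lem}

Both lemmas allow step-sizes equal to zero, and $\epsilon_p,\epsilon_r$ enter them only through \eqref{eq:close}.

\subsection{Parameter Bounds}

\begin{lemma}[Parameter bounds]\label{lem:det}
For all $i$ and $k$, we have $\|\theta\ui_k\|\le G$ and $\|g\ui_k\|\le H$. If $k_0\le k$ is a multiple of $K$, then $\|\theta\ui_k-\bth_{k_0}\|\le H\sum_{j=k_0}^{k-1}\alpha_j$.
\end{lemma}

\begin{proof}
The first bound implies the second. At multiples of $K$ the common parameter has norm at most $\bar G$. By induction on $k$ and \eqref{eq:step}, at other times
\[
\|\theta\ui_k\|\le\bar G+K\alpha_0H\le\bar G+(R+2G)/4\le G .
\]
Finally, $\max_i\|\theta\ui_k-\bth_{k_0}\|$ vanishes at $k=k_0$, and a local update raises it by at most $\alpha_kH$. Averaging does not raise it. Nor does the projection, which is $1$-Lipschitz and fixes $\bth_{k_0}$.
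\end{proof}

\subsection{Mean and Variance of the Update}

Fix times $0\le\ell\le t$, let $k_0$ be the largest multiple of $K$ not exceeding $\ell$, and set
\[
\vartheta=\bth_{k_0},\qquad D=H\sum_{j=k_0}^t\alpha_j,\qquad\beta=w\|\vartheta-\theta_*\|+\Lambda+3D .
\]
These quantities are $\F_\ell$-measurable. By Lemma~\ref{lem:det}, all $\theta\ui_k$ and $\bth_k$ with $\ell\le k\le t$ lie within distance $D$ of $\vartheta$.

\begin{lemma}[Mean and variance]\label{lem:key}
For $\ell\le k\le t$,
\begin{align}
\|\EE_\ell g_k-A(\vartheta-\theta_*)\|&\le\beta+2Hm\rho^{k-\ell-1},\label{eq:mean}\\
\sd_\ell(g_k)^2&\le4H^2/N+4H\beta.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
\emph{Forecasts.} Define
\[
h_0(x,x')=g\uz(\vartheta;x,x'),\qquad h_n(x,x')=\int h_{n-1}(x',y)\,Q(x',dy)\quad(n\ge1).
\]
For $n\ge1$ the first argument is irrelevant, and we also write $h_n(x')$. This is the expectation of $h_0(y_{n-1},y_n)$ for a $Q$-chain started at $y_0=x'$. All actions from $y_1$ onward are drawn from $\pi_{\theta_*}$. For $n\ge2$, the law of the state in $y_{n-1}$ is thus within $m\rho^{n-2}$ of stationarity, and so is the law of $(y_{n-1},y_n)$. With \eqref{eq:A}, this gives
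\begin{equation}\label{eq:h}
\|h_n\|\le H\quad(n\ge0),\qquad\|h_n-A(\vartheta-\theta_*)\|\le Hm\rho^{n-2}\quad(n\ge2).
\end{equation}
For $n=1$ the last norm is at most $2H$.

\emph{Telescoping.} For $\ell\le j\le k$, put
\[
u\ui_j=h_{k-j}(x\ui_j,x\ui_{j+1})-h_{k-j+1}(x\ui_j).
\]
These terms sum to $h_0(x\ui_k,x\ui_{k+1})-h_{k-\ell+1}(x\ui_\ell)$. Therefore
\begin{equation}\label{eq:dec}
g\ui_k=h_{k-\ell+1}(x\ui_\ell)
+\underbrace{\sum_{j=\ell}^k\bigl(u\ui_j-\EE_ju\ui_j\bigr)}_{M\ui}
+\underbrace{\sum_{j=\ell}^k\EE_ju\ui_j+g\ui_k-h_0(x\ui_k,x\ui_{k+1})}_{B\ui}.
\end{equation}

\emph{Mean.} By the sampling rule and the definition of $h_{k-j+1}$,
\[
\EE_ju\ui_j=\int h_{k-j}(x\ui_j,y)\,\bigl(Q\ui_{\theta\ui_j}-Q\bigr)(x\ui_j,dy).
\]
By \eqref{eq:close} and Assumption~\ref{as:lip}, the signed measure here has norm at most $\epsilon_p+L(\|\vartheta-\theta_*\|+D)$. It integrates constants to zero, so either bound in \eqref{eq:h} may be used:
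\[
\|\EE_ju\ui_j\|\le H\min\{1,m\rho^{k-j-2}\}\bigl(\epsilon_p+L\|\vartheta-\theta_*\|+LD\bigr).
\]
Also $\|g\ui_k-h_0(x\ui_k,x\ui_{k+1})\|\le R\epsilon_r+2D$. Summing with \eqref{eq:sigma} and using $LH\sigma\le w\le1$, we obtain
\[
\|B\ui\|\le H\sigma\epsilon_p+w\|\vartheta-\theta_*\|+D+R\epsilon_r+2D=\beta .
\]
Since $\EE_\ell M\ui=0$, averaging \eqref{eq:dec} over $i$ and applying \eqref{eq:h}, or the bound $2H$ if $k=\ell$, proves \eqref{eq:mean}.

\emph{Variance.} The increments $u\ui_j-\EE_ju\ui_j$ at different times $j$ are orthogonal under $\EE_\ell$, because they are martingale differences for one filtration. At the same time $j$, those of different agents are centered and independent given $\F_j$, so they are orthogonal too. Hence the vectors $M\ui$ are pairwise orthogonal under $\EE_\ell$. Moreover, \eqref{eq:dec} shows that $\|M\ui\|\le2H+\beta$. The first term of \eqref{eq:dec} is $\F_\ell$-measurable, and so
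\[
\sd_\ell(g_k)\le\frac{2H+\beta}{\sqrt N}+\beta\le\frac{2H}{\sqrt N}+2\beta .
\]
Write $p=\sd_\ell(g_k)$ and $q=2H/\sqrt N$. If $p\le q$, then \eqref{eq:var} is clear. Otherwise $q<p\le H$ by Lemma~\ref{lem:det}, and $p^2-q^2=(p-q)(p+q)\le2\beta\cdot2H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fix}}\label{app:fix}

Keep the reference MDP, and run a single agent in $\M\ui$ with all step-sizes zero, parameter $\theta\ui_*$, and a stationary initial pair. Then $D=0$ and $\EE g_k=0$ for all $k$. Put $z=\theta\ui_*-\theta_*$. Taking expectations in \eqref{eq:mean} with $\ell=0$ and letting $k=t\to\infty$ gives $\|Az\|\le w\|z\|+\Lambda$. Assumption~\ref{as:fix} gives $\|Az\|\ge2w\|z\|$. Hence $\|z\|\le\Lambda/w$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:key} with $\ell=\max\{t-\tau,0\}$, and write
\[
z=\bth_t-\theta_*,\qquad\mu=\EE_\ell g_t,\qquad\bar\alpha=\sum_{k=\ell}^t\alpha_k,\qquad\Delta=\Lambda+6D+2Hm\rho^{t-\ell-1}.
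\]
Note that $\alpha_tH\le\bar\alpha H\le D\le\Delta/6$. By \eqref{eq:rec}, $\|\bth_{t+1}-\theta_*\|\le\|z+\alpha_tg_t\|$. We expand the square around $\mu$ and apply the Cauchy--Schwarz inequality to the covariance of $z$ and $g_t$:
\begin{equation}\label{eq:sq}
\EE_\ell\|\bth_{t+1}-\theta_*\|^2\le\EE_\ell\|z+\alpha_t\mu\|^2+2\alpha_t\sd_\ell(\bth_t)\sd_\ell(g_t)+\alpha_t^2\sd_\ell(g_t)^2 .
\end{equation}

\emph{The mean term.} Since $\|\vartheta-\bth_t\|\le D$ and $\|A\|\le2$, the definition of $\beta$ and \eqref{eq:mean} give, almost surely,
\[
\beta\le\|z\|+\Delta,\qquad\|\mu-Az\|\le w\|z\|+\Delta .
\]
Thus $\langle z,\mu\rangle\le-w\|z\|^2+\Delta\|z\|$ by Assumption~\ref{as:fix}, and $\|\mu\|\le3\|z\|+\Delta$. As $\alpha_t\|\mu\|\le\alpha_tH\le D$, it follows that
\begin{equation}\label{eq:m}
\|z+\alpha_t\mu\|^2\le(1-2\alpha_tw)\|z\|^2+2\alpha_t\Delta\|z\|+\alpha_tD(3\|z\|+\Delta).
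\end{equation}

\emph{The variance terms.} The map $\Pi_k$ does not increase variance, because
\[
\sd_\ell(\Pi_kZ)^2\le\EE_\ell\|\Pi_kZ-\Pi_k\EE_\ell Z\|^2\le\sd_\ell(Z)^2 .
\]
Let $v^2=4H^2/N+4H\beta$. By \eqref{eq:rec} and \eqref{eq:var}, $\sd_\ell(\bth_{k+1})\le\sd_\ell(\bth_k)+\alpha_kv$ for $\ell\le k<t$. Since $\sd_\ell(\bth_\ell)=0$, we get $\sd_\ell(\bth_t)\le(\bar\alpha-\alpha_t)v$. The last two terms of \eqref{eq:sq} therefore sum to at most
\begin{equation}\label{eq:v}
2\alpha_t\bar\alpha v^2\le\frac{8\alpha_t\bar\alpha H^2}{N}+8\alpha_tD(\|z\|+\Delta).
\end{equation}

\emph{Combining the two.} Using $D\le\Delta/6$, Young's inequality, and $w\le1$, the remainders in \eqref{eq:m} and \eqref{eq:v} satisfy
\[
(2\Delta+11D)\|z\|+9D\Delta\le4\Delta\|z\|+2\Delta^2\le w\|z\|^2+\frac{6\Delta^2}{w}.
\]
Taking expectations in \eqref{eq:sq} now yields
\[
\EE\|\bth_{t+1}-\theta_*\|^2\le(1-\alpha_tw)\EE\|z\|^2+\frac{8\alpha_t\bar\alpha H^2}{N}+\frac{6\alpha_t\Delta^2}{w}.
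\]
If $t\ge\tau$, the last term of $\Delta$ is at most $2H\alpha_t\le2D$. If $t<\tau$, it equals $2Hm\rho^{t-1}$. In both cases
\[
\Delta^2\le3\Lambda^2+128D^2+12H^2m^2\rho^{2t-2}\mathbf 1_{\{t<\tau\}}.
\]
Substituting $\bar\alpha\le2\tau C_\alpha\alpha_t$ and $D\le(\tau+K)C_\alpha\alpha_tH$ gives \eqref{eq:main}. Its last term vanishes for $t\ge\tau$ and is always at most $\alpha_t^4C_0\sup_k\rho^{2k}\alpha_k^{-3}$, which gives \eqref{eq:goal}.\qed

\section{Proof of Corollaries~\ref{cor:con} and~\ref{cor:dec}}\label{app:cor}

Take $\M\uz=\M\ui$ and write $U_t=\EE\|\bth_t-\theta\ui_*\|^2$. We have $\sqrt{U_0}\le2\bar G\le H$, and $U_t\le4H^2$ for all $t$ by Lemma~\ref{lem:det}.

\begin{proof}[Proof of Corollary~\ref{cor:con}]
Let $t_0=\min\{\tau,T\}$. Lemma~\ref{lem:det} gives $\sqrt{U_{t_0}}\le\sqrt{U_0}+\alpha H\tau$. Iterating \eqref{eq:main} from $t_0$, with $C_\alpha=1$, gives
\[
U_T\le e^{-\alpha w(T-t_0)}\bigl(\sqrt{U_0}+\alpha H\tau\bigr)^2+\frac1w\Bigl(C_1\Lambda^2+\alpha\frac{C_2}{N}+\alpha^2C_3\Bigr).
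\]
Since $e^{-\alpha w(T-t_0)/2}\le\min\{1,\,e^{-\alpha wT/2}+\alpha\tau\}$, the first term is at most
\[
\bigl(e^{-\alpha wT/2}\sqrt{U_0}+2\alpha H\tau\bigr)^2\le2e^{-\alpha wT}U_0+\alpha^2C_3/w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dec}]
Let $t_0=2(\tau+K)$. If $T\le t_0$, the claim follows from $U_T\le4H^2$. For $t_0\le t<T$, the same $\tau$ is admissible in Theorem~\ref{thm:main}, and $k_0\ge t/2$ gives $C_\alpha\le2$. Put $b_t=t+a$. By Bernoulli's inequality, $1-\alpha_tw=1-4/b_{t+1}\le(b_t/b_{t+1})^4$. Hence \eqref{eq:main} gives
\[
b_{t+1}^4U_{t+1}\le b_t^4U_t+O\left(\frac{b_T^3\Lambda^2}{w^2}+\frac{b_T^2H^2\tau}{w^2N}+\frac{b_TH^2(\tau+K)^2}{w^4}\right).
\]
Sum these inequalities, of which there are at most $T\le b_T$, and divide by $b_T^4$. The initial term contributes at most $4H^2(b_{t_0}/b_T)^4\le4H^2(t_0+a)^2/T^2$, and the claim follows.
\end{proof}

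\section{Necessity of a Transient Term}\label{app:ex}

Fix $t\ge0$ and $p\in(0,1/2)$ with $8tp<1-\gamma$. Take $N=K=1$, a single action, zero rewards, and a chain on $\{0,1\}$ that changes state with probability $p$. Let $\phi(s)=s$, $s_0=0$, and $\bth_0=\bar G=1$, and use a constant step-size $\alpha\le1/4$. All assumptions hold, with $L=\Lambda=\theta_*=0$ and $w=(1-\gamma(1-p))/4\ge(1-\gamma)/4$. The recursion is
\[
\bth_{k+1}=\bigl(1-\alpha s_k(1-\gamma s_{k+1})\bigr)\bth_k .
\]
Hence $(1-\alpha)^t\le\bth_t\le1$ and $\EE[\bth_t^2-\bth_{t+1}^2]\le2\alpha\EE s_t\le2\alpha tp$. Inequality \eqref{eq:goal} at time $t$ would imply
\[
w(1-\alpha)^{2t}\le2tp+\alpha C_2+\alpha^2C_3+\alpha^3C_4 .
\]
If $C_2,C_3,C_4$ are polynomial in $\log\alpha^{-1}$, letting $\alpha\to0$ gives $w\le2tp<(1-\gamma)/4$, a contradiction.

\end{document}
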